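# Mean Integrated Squared Error and Bandwidth Selection for a Markov Chain Monte Carlo Sample at Any Mixing Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the mean integrated squared error of a kernel density estimator computed from a stationary Harris ergodic Markov chain, without assuming a mixing rate. It has three terms: the usual squared bias, the usual variance multiplied by the mean multiplicity of a sampled value, and a bandwidth-free term given exactly by the strong mixing coefficients $\alpha_t$. The expansion holds on compact regions under a standard small-set condition. It holds on the whole space when the $\alpha_t$ are summable, and also for a class of slowly mixing chains that includes random walk Metropolis on Student $t$ targets. In these settings, in dimension $d$, the two-term approximation is valid if and only if $\alpha_t=o(t^{-4/(d+4)})$. On compact regions we find the optimal bandwidth, and an asymptotically efficient plug-in selector, at every mixing rate. The results sharpen, extend and correct the main theorem of Kim, MacEachern and Jung (2016).

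## 1. Introduction

The kernel density estimator goes back to Rosenblatt (1956) and Parzen (1962), and it is the usual way to display a marginal posterior distribution from Markov chain Monte Carlo output. Most automatic bandwidths, including that of Sheather and Jones (1991), minimize a two-term approximation to the mean integrated squared error that was derived for independent data.

Much of this theory survives under short-range dependence when pairs of observations have joint densities (Hart and Vieu, 1990; Bosq et al., 1999; Longla et al., 2015). Metropolis–Hastings chains have no such densities. Sköld and Roberts (2003) showed that their rejections inflate the variance by a factor depending on the acceptance probability, and used this factor to select bandwidths. Upper bounds of the classical order are known under summable mixing coefficients (Viennet, 1997; Rio, 2017), and Aeckerle-Willems et al. (2026) give finite-sample bounds for geometrically ergodic chains. For long-memory linear processes and functions of Gaussian processes, Hall and Hart (1990) and Hall et al. (1995) found an additional variance term that is free of the bandwidth to first order.

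Kim et al. (2016) sought an expansion for all Harris ergodic chains on the line. In the notation introduced below, their main theorem asserts that, for some $\delta>0$,
$$
\int \operatorname{var}\{\hat f_h(x)\}\,dx=\frac{R(K)}{nh}\,\zeta_f(K_h)+O\big(n^{-1}h^{-\delta/(2+\delta)}\big). \tag{1}
$$
Here $\zeta_f(K_h)$ is an averaged autocorrelation time that depends on $n$ and $h$ and is left unevaluated. Their proof uses a variance bound that requires a summable mixing rate, which Harris ergodicity does not supply. We show that (1) fails for random walk Metropolis on a Cauchy target.

This paper replaces (1) with an explicit expansion that needs no mixing rate, reversibility or joint density, and that applies to marginals of multivariate chains. Because the mixing coefficients enter with their exact constant, we obtain necessary and sufficient conditions for each individual chain.

The main idea is to split the covariances according to whether the chain has regenerated. Pairs within one tour contribute to first order only through ties. The remaining pairs contribute the same relative variance at every point. This product form has precedents for a fixed function of a countable-state chain (Carpio and Daley, 2007; Oğuz and Anantharam, 2012) and in operator renewal theory (Sarig, 2002; Gouëzel, 2004). Links between strong mixing and regeneration times go back to Bolthausen (1982). Here we bound the error uniformly over shrinking kernels on a general state space, and identify the common factor through the $\alpha_t$.

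Section 2 fixes the setting. Section 3 gives the expansions, and Section 4 treats the bandwidth. Section 5 works out random walk Metropolis on heavy-tailed targets, and Section 6 discusses the scope of the results. All proofs are in the appendices.

## 2. Background

### 2.1 Basic setting

Let $Y_1,\ldots,Y_n$ have common density $f$ on $\mathbb R^d$. Put
$$
K_h(u)=h^{-d}K(u/h),\qquad \hat f_h(x)=\frac1n\sum_{i=1}^nK_h(x-Y_i),\qquad f_h=E\hat f_h=K_h*f .
$$
For a region $B$, write $R_B(\psi)=\int_B\psi^2$ and $\mathrm{MISE}_B(h)=E\,R_B(\hat f_h-f)$. We omit the subscript when $B=\mathbb R^d$. We use the following conditions.

**Condition 1.** $K$ is a bounded symmetric probability density, $\int uu^{T}K(u)\,du=\mu_2I$ with $\mu_2<\infty$, and $|u|^{d+2}K(u)\to0$ as $|u|\to\infty$.

**Condition 2.** $f$ is bounded.

**Condition 3.** $f$ has square-integrable weak derivatives up to order two.

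### 2.2 The expansion under independence

The bias does not depend on the joint law of the sample. Under Conditions 1–3, Plancherel's theorem and dominated convergence give
$$
\big\|f_h-f-\tfrac12\mu_2h^2\Delta f\big\|_2=o(h^2), \tag{2}
$$
where $\Delta$ is the Laplacian. For independent data the integrated variance is $R(K)/(nh^d)+O(n^{-1})$. The best bandwidth then has order $n^{-1/(d+4)}$ and gives an error of order $n^{-4/(d+4)}$.

## 3. Kernel density estimation with a Markov chain Monte Carlo sample

### 3.1 Mixing coefficients and integrated autocorrelation time

From now on, $(X_t)_{t\ge0}$ is a stationary Harris ergodic chain, meaning aperiodic and positive Harris recurrent, on a countably generated space. Its transition kernel is $P$ and its invariant law is $\pi$. We observe $Y_t=g(X_t)$ for a measurable $g$. The setting of Kim et al. (2016) is $d=1$ with $g$ the identity. A subscript on $\operatorname{pr}$ or $E$ indicates an initial state or law other than $\pi$.

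The strong mixing coefficients of the chain are
$$
\alpha_t=\sup_{A,A'}|\operatorname{pr}(X_0\in A,X_t\in A')-\pi(A)\pi(A')|,
$$
and they decrease to zero. Dependence enters our results through
$$
v_n=\frac1n\Big\{1+2\sum_{t=1}^{n-1}\Big(1-\frac tn\Big)\alpha_t\Big\},\qquad
\tau(x)=1+2\sum_{t=1}^\infty\operatorname{pr}(Y_t=Y_0\mid Y_0=x). \tag{3}
$$
Put $\zeta_B=\int_B\tau f$. Then $\zeta=\zeta_{\mathbb R^d}$ is the mean multiplicity of a sampled value.

A set $D$ is *small* if $P^l(z,\cdot)\ge\epsilon\nu(\cdot)$ for all $z\in D$, for some $l\ge1$, $\epsilon>0$ and probability measure $\nu$.

**Definition 4.** A region $B$ is *admissible* if either

(a) $B$ is compact and has an open neighbourhood $U$ such that $g^{-1}(U)$ is small, or

(b) $B=\mathbb R^d$ and $\sum_t\alpha_t<\infty$.

For example, let $g$ be the identity and consider a Metropolis–Hastings chain with positive continuous target and proposal densities. Every compact set is then admissible (Roberts and Tweedie, 1996, Theorem 2.2), however slowly the chain mixes.

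The autocorrelation times of Kim et al. (2016) are
$$
\tau_n(K_{h,x})=\frac{n\operatorname{var}\{\hat f_h(x)\}}{\operatorname{var}\{K_h(x-Y_0)\}},\qquad \zeta_f(K_h)=\int\tau_n(K_{h,x})f(x)\,dx .
$$
Our first theorem evaluates the variance, and hence $\tau_n(K_{h,x})$. Unless stated otherwise, limits are taken as $n\to\infty$ along an arbitrary sequence $h=h(n)\to0$.

**Theorem 5.** *There is a sequence $w_n=v_n+o(v_n)+O(n^{-1})$, depending only on $P$, with the following property. If Conditions 1 and 2 hold and $B$ is admissible, then $\zeta_B<\infty$ and*
$$
\int_B\Big|\operatorname{var}\{\hat f_h(x)\}-\frac{R(K)\tau(x)f(x)}{nh^d}-w_nf_h(x)^2\Big|\,dx
=o\Big(\frac1{nh^d}+h^2v_n\Big)+O\Big\{\frac{\log(1+nv_n)}n\Big\}. \tag{4}
$$
*In particular,*
$$
\int_B\Big|\operatorname{var}\{\hat f_h(x)\}-\frac{R(K)\tau(x)f(x)}{nh^d}-v_nf(x)^2\Big|\,dx=o\Big(\frac1{nh^d}+v_n\Big), \tag{5}
$$
*and the ratio of $\tau_n(K_{h,x})$ to $\tau(x)+nh^dv_nf(x)/R(K)$ tends to one on $B$ in the measure $f(x)\,dx$.*

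### 3.2 Mean integrated squared error with a Markov chain

Adding the squared bias gives the main result.

**Theorem 6.** *If Conditions 1–3 hold and $B$ is admissible, then*
$$
\mathrm{MISE}_B(h)=\frac{R(K)\zeta_B}{nh^d}+\frac{h^4}4\mu_2^2R_B(\Delta f)+v_nR_B(f)+o\Big(\frac1{nh^d}+h^4+v_n\Big). \tag{6}
$$

When $\sum\alpha_t<\infty$, this covers the whole space with no further condition on the chain, and the third term is $O(n^{-1})$. When $\sum\alpha_t=\infty$, some link between $g$ and the chain is needed, since $g$ might read only an independent coordinate attached to a slow chain. Definition 4(a) provides this link on compact regions. On the whole space we use the following conditions, in which $|A|$ is Lebesgue measure.

**Condition 7.** There are $\rho<1$ and $M<\infty$ such that $\operatorname{pr}_z(Y_1=Y_0)\le\rho$ and $\operatorname{pr}_z(Y_1\in A,Y_1\ne Y_0)\le M|A|$ for all $z$ and $A$.

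**Condition 8.** For each $\epsilon>0$ and each sufficiently large $l$, there is a small set $D$ such that $\operatorname{pr}_z(Y_l\in A,Y_l\ne Y_0)\le\epsilon|A|$ for all $z\notin D$ and all $A$.

Condition 8 says that the observed process spreads out when the chain starts far away. Neither condition prescribes a mixing rate.

**Theorem 9.** *Suppose that Conditions 1, 2 and 7 hold, and put $\zeta^{(n)}=1+2\sum_{t=1}^{n-1}(1-t/n)\operatorname{pr}(Y_t=Y_0)$. Then $\zeta<\infty$, $\zeta^{(n)}=\zeta+O(n^{-1})$, and*
$$
\int\operatorname{var}\{\hat f_h(x)\}\,dx=\frac{R(K)\zeta^{(n)}}{nh^d}+O(v_n)
$$
*uniformly in $h>0$. If Condition 8 also holds, then*
$$
\int\operatorname{var}\{\hat f_h(x)\}\,dx=\frac{R(K)\zeta^{(n)}}{nh^d}+v_nR(f_h)+o(v_n)+O(n^{-1})
$$
*uniformly in $h>0$, and under Condition 3 the expansion (6) holds with $B=\mathbb R^d$.*

Under Condition 7 and summable mixing, the remainder in (1) is thus replaced by $O(n^{-1})$, and the leading coefficient is explicit and free of $h$.

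**Corollary 10.** *Assume Conditions 1–3 and $R_B(f)>0$. Suppose that one of the following holds:*

- *$B$ is admissible;*
- *$B=\mathbb R^d$ and Conditions 7 and 8 hold;*
- *$B=\mathbb R^d$, Condition 7 holds, and all compact sets are admissible.*

*Then:*

*(i) For $h=cn^{-1/(d+4)}$ with $c>0$, the first two terms of (6) approximate $\mathrm{MISE}_B(h)$ to within $o(n^{-4/(d+4)})$ if and only if $\alpha_t=o(t^{-4/(d+4)})$.*

*(ii) Some sequence $h\to0$ attains $\mathrm{MISE}_B(h)=O(n^{-4/(d+4)})$ if and only if $\alpha_t=O(t^{-4/(d+4)})$.*

## 4. Suggested bandwidth selection method

### 4.1 The optimal bandwidth

Throughout this section Conditions 1–3 hold, $B$ is admissible, and $R_B(f)$ and $R_B(\Delta f)$ are positive. We minimize over $0<h\le\bar h$, where $\bar h$ is any constant such that $R_B(f_h-f)>0$ on that interval. By (2), every sufficiently small $\bar h$ qualifies.

The leading terms of (6) are minimized by
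$$
h_*=\Big\{\frac{d\,R(K)\zeta_B}{n\mu_2^2R_B(\Delta f)}\Big\}^{1/(d+4)}. \tag{7}
$$
The finer expansion (4) locates the true minimizer even when the third term of (6) dominates. Put $I_B=-\int_Bf\Delta f$. For $B=\mathbb R^d$ it equals $\int|\nabla f|^2$, so it is positive there and on all large balls.

**Theorem 11.** *Suppose that $I_B>0$. Let $h_n$ minimize $\mathrm{MISE}_B$, and let $h_\circ$ be the unique positive root of*
$$
\mu_2^2R_B(\Delta f)h^{d+4}-2\mu_2I_Bv_nh^{d+2}=d\,R(K)\zeta_B/n. \tag{8}
$$
*Then $h_n/h_\circ\to1$. Consequently, $h_n/h_*\to1$ if and only if $\alpha_t=o(t^{-2/(d+4)})$. If $n^{2/(d+4)}v_n\to\infty$, then $h_n^2\sim2I_Bv_n/\{\mu_2R_B(\Delta f)\}$.*

### 4.2 Modified plug-in method

Even when $h_*$ is far from the minimizer, it attains the minimal error to first order. A selector therefore needs only a count of ties, and no estimate of autocorrelations.

Let $\tilde f_b$ be a pilot estimator whose kernel $\tilde K$ is a twice continuously differentiable density with compact support. Define $\hat h$ by substituting $R_B(\Delta\tilde f_b)$ and
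$$
\hat\zeta_B=\frac1n\sum_{i=1}^n\sum_{j=1}^n1(Y_i=Y_j\in B)
$$
for $R_B(\Delta f)$ and $\zeta_B$ in (7). Set $\hat h=\bar h$ if either estimate is zero.

**Theorem 12.** *If $b\to0$ and $nb^{d+4}\to\infty$, then $\hat\zeta_B\to\zeta_B$ almost surely and, in probability,*
$$
\frac{\hat h}{h_*}\to1,\qquad \frac{\mathrm{MISE}_B(\hat h)}{\inf_{0<h\le\bar h}\mathrm{MISE}_B(h)}\to1 .
$$

Here $\mathrm{MISE}_B(\hat h)$ denotes the function $\mathrm{MISE}_B$ evaluated at $\hat h$.

## 5. Example: heavy-tailed targets

Consider random walk Metropolis on $\mathbb R^p$ with $N(0,\sigma^2I)$ increments and a positive continuous target density, also written $\pi$. The chain is Harris ergodic (Tierney, 1994). Let $g$ select $d\le p$ coordinates.

If $a(z)$ is the acceptance probability at $z$, a geometric sum gives $\tau(x)=E\{2/a(X_0)-1\mid Y_0=x\}$. This is the factor found by Sköld and Roberts (2003).

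**Theorem 13.** *(i) If $\pi(z+u)/\pi(z)\to1$ as $|z|\to\infty$ for each $u$, then Conditions 7 and 8 hold.*

*(ii) Let $\pi$ be the spherical Student $t$ density with $\kappa$ degrees of freedom. If $\kappa\ge2$, then $v_n=O(n^{-\gamma})$ for every $\gamma<1$. If $0<\kappa<2$, then*
$$
v_n\sim\frac{8\operatorname{pr}\{|X_0|>\sigma(2n)^{1/2}\}}{(2-\kappa)(4-\kappa)\Gamma(1+\kappa/2)}\asymp n^{-\kappa/2}.
$$

The exponent $\kappa/2$ agrees with the polynomial convergence rate of Jarner and Roberts (2007). For a one-dimensional marginal, the two-term approximation on the whole line is therefore valid exactly when $\kappa>8/5$. For $p=d=1$ and $B$ a large interval, $h_*$ is the asymptotic minimizer exactly when $\kappa>4/5$.

For the standard Cauchy target on the line and $h\asymp n^{-1/5}$, Theorems 9 and 13 give, with $\pi$ now the circle constant,
$$
\mathrm{MISE}(h)\sim\frac{16}{3\pi^{5/2}\sigma(2n)^{1/2}} .
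$$

With a Gaussian kernel, this example meets the hypotheses of (1) and violates its conclusion. The Cauchy density satisfies $|f''|\le Cf^2$ and $f(x+u)\le2(1+u^2)f(x)$. Taylor's theorem then gives, uniformly in $x$,
$$
s_h(x):=\operatorname{var}\{K_h(x-Y_0)\}=R(K)f(x)/h-f(x)^2\{1+O(h)\}.
$$
Hence, for large $n$ and some $c>0$,
$$
\frac{R(K)\zeta_f(K_h)}{nh}-\int\operatorname{var}\hat f_h
=\int\Big\{\frac{R(K)f}{hs_h}-1\Big\}\operatorname{var}\hat f_h
\ge\frac{h}{2R(K)}\int_{-1}^1f\operatorname{var}\hat f_h\ge chv_n,
$$
where the last step uses (5). At $h=n^{-1/5}$ the right side has order $n^{-7/10}$, whereas the remainder in (1) is $o(n^{-4/5})$ for every $\delta$.

## 6. Discussion

Dependence has two separate first-order effects. Ties multiply the classical variance, and the bandwidth should be adjusted for them. Slow mixing adds the term $v_nR_B(f)$, which no deterministic sequence $h\to0$ removes.

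We have assumed a stationary start throughout. For chains with non-summable mixing that violate Condition 7 or 8, we obtain the exact expansion only on admissible compact regions. For the error over the whole space, Theorems 11 and 12 are proved only under summable mixing.

## Appendix 1

This appendix develops the regeneration estimates. The letters $C$ and $c$ denote positive constants that do not depend on $n$ or $h$.

We use three standard facts.

- The state space is an increasing union of small sets (Meyn and Tweedie, 2009, Proposition 5.5.5 and Theorem 5.5.7).
- From any initial law, the law of $X_t$ converges to $\pi$ in total variation (ibid., Theorem 13.3.3).
- If a power series has absolutely summable coefficients and no zero in the closed unit disc, then its reciprocal has absolutely summable coefficients. This is Wiener's lemma, whose use in renewal theory goes back to Erdős et al. (1949).

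We split the chain as in Nummelin (1984) and Mykland et al. (1995). Choose a small set $D_0$ with $\pi(D_0)>0$, so that $P^m(z,\cdot)\ge s(z)\nu(\cdot)$ with $s=\epsilon_01_{D_0}$. Put $\theta=\pi(s)$ and $N=P^m-s\otimes\nu$.

Using independent uniform variables, mark each time $km$, $k\ge1$, with probability $s(z)\{d\nu/dP^m(z,\cdot)\}(z')$, evaluated at $(z,z')=(X_{(k-1)m},X_{km})$. The chain is still Markov for the filtration that includes past marks. The first marked time $T$ is a stopping time, finite almost surely by ergodicity, and
$$
\operatorname{pr}_z(X_{km}\in\cdot\,,T>km)=N^k(z,\cdot),\qquad
\operatorname{pr}_z\{T=(k+1)m,X_T\in\cdot\}=N^ks(z)\,\nu(\cdot).
$$
Define
$$
q_t=\operatorname{pr}(T>t),\qquad Q_n=\sum_{t=0}^{n-1}q_t\ge1,\qquad S(\phi)=\sum_{t=0}^{T-1}\phi(X_t).
$$

Iterating $\pi=\pi N+\theta\nu$ gives $\pi=\theta\sum_{j\ge0}\nu N^j$. Thus $E_\nu T=m/\theta$ and, for $\psi\ge0$,
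$$
E\,\psi(X_0,T)=\theta\,E_\nu\sum_{0\le j<T/m}\psi(X_{jm},T-jm). \tag{A1}
$$

Let $u_0=1$ and $u_k=\operatorname{pr}_\nu(km\text{ is marked})$. Put $e_k=u_k/\theta-1$ for $k\ge0$ and $e_k=-1$ for $k<0$. For $0\le r<m$, define the measures
$$
\lambda_i(\phi)=\pi(\phi\,N^is),\qquad \lambda'_{j,r}(\phi)=\theta\nu N^jP^r\phi .
$$
Their tail sums are
$$
\sum_{i\ge l}\lambda_i(\phi)=E\{\phi(X_0);T>lm\},\qquad
\sum_{j\ge l}\lambda'_{j,r}(\phi)=E\{\phi(X_{lm+r});T>lm+r\}. \tag{A2}
$$
In particular, each family sums to $\pi$.

Let $t=km+r$. On $\{T\le t\}$, decompose by the first mark, $(i+1)m$, and the last mark up to time $t$, $(k-j)m$. The law of $(X_0,X_t)$ on this event is
$$
\theta^{-1}\sum_{i+j<k}u_{k-1-i-j}\,\lambda_i\otimes\lambda'_{j,r}.
$$
Writing $G_t$ for the law of $(X_0,X_t)$ on $\{T>t\}$, we obtain
$$
\mathrm{law}(X_0,X_t)-\pi\otimes\pi=G_t+\sum_{i,j\ge0}e_{k-1-i-j}\,\lambda_i\otimes\lambda'_{j,r}. \tag{A3}
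$$
The law on $\{T\le t\}$ is at most $\theta^{-1}\pi\otimes\pi$. Since $Y_0$ has a density,
$$
\operatorname{pr}(Y_t=Y_0,\ T\le t)=0. \tag{A4}
$$

Finally, put $n'=(n+1)m$ and define the measure
$$
\Lambda_n(\phi)=\sum_{t=0}^{n'-1}E\{\phi(X_0)+\phi(X_t);T>t\}.
$$
Since $q_t$ is non-increasing, $\Lambda_n(1)=2Q_{n'}\le4mQ_n$.

**Lemma 14.** *For $\phi\ge0$,*
$$
\sum_{t<n'}E\{\phi(X_0);T>t\}\le E_\nu\{S(\phi)\min(T,n')\},\qquad E_\nu\{T\min(T,n')\}\le CQ_n. \tag{A5}
$$
*If $D$ is small, then $\sup_z\operatorname{pr}_z\{S(1_D)>k\}\le Ce^{-ck}$ and $\Lambda_n(1_D)\le C\log(1+Q_n)$.*

*Proof.* The first inequality follows from (A1) with $\psi(z,t)=\phi(z)\min(t,n')$. Taking $\phi=1$ in the same identity, and using $\min(im,n')\ge(im/T)\min(T,n')$ for $im\le T$, gives
$$
Q_{n'}\ge\frac{\theta}{2m}E_\nu\{T\min(T,n')\}.
$$
This proves the second inequality.

If $D$ is small, minorization and convergence in total variation give $j_0$ and $\epsilon'>0$ such that $P^js\ge\epsilon'$ on $D$ for all $j\ge j_0$. After any visit to $D$, a mark therefore occurs within $j_0+2m$ steps with conditional probability at least $\epsilon'$. Applying this at every $(j_0+2m)$th visit gives the exponential tail.

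For any $k>0$, (A5) and the Cauchy–Schwarz inequality now give
$$
\Lambda_n(1_D)\le E\,S(1_D)+kE_\nu T+\big[E_\nu\{S(1_D)^2;S(1_D)>k\}\big]^{1/2}(CQ_n)^{1/2}.
$$
Take $k$ to be a large multiple of $\log(1+Q_n)$. ∎

**Lemma 15.** *There is a non-decreasing sequence $\varepsilon_n$ such that*
$$
\sum_{t=0}^n|e_{\lfloor t/m\rfloor-1}-q_t|\le\varepsilon_n .
$$
*It is bounded if $Q_n$ is bounded, and it is $o(Q_n)$ otherwise.*

*Proof.* The $u_k$ form the renewal sequence of $T/m$ under $\nu$. This sequence is aperiodic because $u_k=\nu P^{(k-1)m}s\to\theta>0$.

Let $\bar F(\xi)=\sum_j(\nu N^j1)\xi^j$. Then $\bar F(1)=1/\theta$ and $(1-\xi)\bar F(\xi)=1-E_\nu\xi^{T/m}$, so $\bar F$ has no zero in the closed unit disc. By Wiener's lemma, $1/\bar F(\xi)=\sum_j\delta_j\xi^j$ with $\sum|\delta_j|<\infty$ and $\sum\delta_j=\theta$.

Put $\tilde q_k=q_{(k+1)m}=\theta\sum_{j>k}\nu N^j1$ for $k\ge0$, and $\tilde q_k=0$ for $k<0$. Since $\sum u_k\xi^k=1/\{(1-\xi)\bar F(\xi)\}$,
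$$
\sum_{k\ge0}e_k\xi^k=\frac1{\theta\bar F(\xi)}\cdot\frac{1-\theta\bar F(\xi)}{1-\xi}=\frac1{\theta\bar F(\xi)}\sum_{k\ge0}\tilde q_k\xi^k .
$$
Hence $e_k-\tilde q_k=\theta^{-1}\sum_j\delta_j(\tilde q_{k-j}-\tilde q_k)$ for $k\ge0$.

The sequence $\tilde q$ has total variation at most 2, and $\sum_{k<n}\tilde q_k\le Q_n$. Therefore $\sum_{k=0}^{n-1}|\tilde q_{k-j}-\tilde q_k|\le2\min(j,Q_n)$. We may take
$$
\varepsilon_n=2m+\frac{2m}\theta\sum_j|\delta_j|\min(j,Q_n),
$$
which has the stated properties by dominated convergence. ∎

Let $\omega_0=1$ and $\omega_t=2\max(1-t/n,0)$ for $t\ge1$. Put $\bar\phi=n^{-1}\sum_{i=1}^n\phi(X_i)$ and
$$
W_n(\phi)=\frac1n\sum_t\omega_tE\{\phi(X_0)\phi(X_t);T>t\},\qquad
w_n=\frac1n\sum_t\omega_te_{\lfloor t/m\rfloor-1},\qquad
\bar v_n=\frac1n\sum_t\omega_tq_t .
$$

**Lemma 16.** *For every $n$ and every bounded measurable $\phi$,*
$$
\big|\operatorname{var}(\bar\phi)-W_n(\phi)-w_n\pi(\phi)^2\big|\le\frac{4m}{\theta n}\,\pi(|\phi|)\,\Lambda_n(|\phi|).
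$$

*Proof.* Put $\Theta_r(l)=n^{-1}\sum_{k\ge0}\omega_{km+r}e_{k-1-l}$. By (A3),
$$
\operatorname{var}(\bar\phi)=W_n(\phi)+\sum_{r=0}^{m-1}\sum_{i,j}\Theta_r(i+j)\lambda_i(\phi)\lambda'_{j,r}(\phi).
$$
Replacing $\Theta_r(i+j)$ by $\Theta_r(0)$ turns the last term into $w_n\pi(\phi)^2$. It remains to bound the cost of this replacement.

We have $|e_k|\le1/\theta$ and $\sum\omega_t=n$, so $|\Theta_r|\le1/\theta$. The sequence $k\mapsto\omega_{km+r}$, extended by zero, has total variation at most 4, so $|\Theta_r(l+1)-\Theta_r(l)|\le4/(\theta n)$. Thus
$$
|\Theta_r(i+j)-\Theta_r(0)|\le\frac4{\theta n}\{\min(i,n)+\min(j,n)\}.
$$
Summing (A2) over $1\le l\le n$ gives
$$
\sum_i\min(i,n)\lambda_i(|\phi|)+\sum_j\min(j,n)\lambda'_{j,r}(|\phi|)\le\Lambda_n(|\phi|).
$$
The result follows because each family of measures sums to $\pi$. ∎

**Lemma 17.** *We have $nv_n\asymp Q_n$. If $Q_n$ is bounded, then $w_n=O(n^{-1})$. Otherwise $v_n\sim w_n\sim\bar v_n$. In particular, $\sum\alpha_t<\infty$ if and only if $ET<\infty$.*

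*Proof.* Monotonicity of $q_t$ gives $Q_n/2\le n\bar v_n\le2Q_n$. Lemma 15 gives $|w_n-\bar v_n|\le\varepsilon_n/n$.

The signed measure (A3) assigns the value $2\operatorname{cov}\{1_A(X_0),1_{A'}(X_t)\}$ to $(A\times A')\cup(A^c\times A'^c)$. Complementing $A'$ reverses the sign of this value. The terms of (A3) with $i+j\ge k$ are non-positive, so
$$
2\alpha_t\le q_t+\sum_{i+j<k}|e_{k-1-i-j}|\,\lambda_i(1)\lambda'_{j,r}(1).
$$
Sum first over $k$, for fixed $r,i,j$, and use $\sum_{i,j}\lambda_i(1)\lambda'_{j,r}(1)=1$. For every $l$ this gives
$$
2\sum_{t=1}^l\alpha_t\le\sum_{t=1}^lq_t+\sum_{t=m}^l|e_{\lfloor t/m\rfloor-1}|\le2\sum_{t=1}^lq_t+\varepsilon_l .
$$
Averaging over $0\le l<n$ yields $v_n\le\bar v_n+\varepsilon_n/n$. Since $v_n\ge1/n$, this settles the case of bounded $Q_n$.

Suppose that $Q_n\to\infty$. For a small set $D$, Lemmas 14 and 16 give
$$
v_n\ge\operatorname{var}(\overline{1_D})\ge w_n\pi(D)^2-Cn^{-1}\log(1+Q_n).
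$$
Hence $\liminf v_n/\bar v_n\ge\pi(D)^2$, and $\pi(D)$ can be taken arbitrarily close to one. ∎

## Appendix 2

This appendix proves the results of Sections 3–5. Let $L=K*K$. It is a probability density with $L\le L(0)=R(K)$, it vanishes at infinity, and
$$
\int K_h(x-y)K_h(x-y')\,dx=L_h(y-y').
$$

### Proof of Theorem 5

Lemma 17 gives the stated relation between $w_n$ and $v_n$. In case (b) of Definition 4 take $U=\mathbb R^d$. In both cases put $D=g^{-1}(U)$. By Lemmas 14 and 17,
$$
E\,S(1_D)<\infty,\qquad \Lambda_n(1_D)\le C\log(1+nv_n). \tag{A6}
$$
Let $\phi_x(z)=K_h\{x-g(z)\}1_D(z)$. Then $\pi(\phi_x)\le\|f\|_\infty$ and $\int\phi_x\,dx=1_D$. Lemma 16 gives
$$
\int\big|\operatorname{var}(\bar\phi_x)-W_n(\phi_x)-w_n\pi(\phi_x)^2\big|\,dx\le Cn^{-1}\log(1+nv_n). \tag{A7}
$$

*Pairs within one tour.* On $U\times U$ define the measure $H_n=\sum_t\omega_t\operatorname{pr}\{(Y_0,Y_t)\in\cdot\,,T>t\}$. Then
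$$
nh^dW_n(\phi_x)=h^d\iint K_h(x-y)K_h(x-y')\,H_n(dy,dy').
$$
The $H_n$ increase to a measure $H$ of mass at most $2E\,S(1_D)<\infty$. Replacing $H_n$ by $H$ changes the right side, in $L^1(dx)$, by at most $R(K)(H-H_n)(U\times U)$, which tends to zero.

The off-diagonal part of $H$ contributes a function with $L^1$ norm $\int_{y\ne y'}L\{(y-y')/h\}\,dH$. This tends to zero by dominated convergence.

By (A4), the diagonal part of $H$ is $\tau(y)f(y)1_U(y)\,dy$. In particular $\zeta_B<\infty$. This part contributes $\int K(u)^2(\tau f1_U)(x-hu)\,du$. By continuity of translation in $L^1$, we conclude that
$$
\int\big|nh^dW_n(\phi_x)-R(K)\tau(x)f(x)1_U(x)\big|\,dx\to0. \tag{A8}
$$
In case (b), (A7) and (A8) prove (4).

*Observations outside $U$.* In case (a), for $x\in B$ write $\hat f_h(x)=\bar\phi_x+\bar\psi_x$, where $\psi_x=K_h(x-g)1_{D^c}$. The set $B$ is at positive distance from $U^c$, so Condition 1 gives $0\le\psi_x\le\eta_h$ with $\eta_h=o(h^2)$.

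Functions with values in $[0,1]$ are mixtures of indicators, so their lag-$t$ covariances are at most $\alpha_t$. Thus $\operatorname{var}(\bar\psi_x)\le\eta_h^2v_n$, and
$$
|\operatorname{var}\{\hat f_h(x)\}-\operatorname{var}(\bar\phi_x)|\le\eta_h^2v_n+\eta_h\{v_n+\operatorname{var}(\bar\phi_x)\}.
$$
Also $|w_n|\,|f_h(x)^2-\pi(\phi_x)^2|\le C\eta_hv_n$. By (A7) and (A8), $\int\operatorname{var}(\bar\phi_x)\,dx=O\{(nh^d)^{-1}+v_n\}$. Both errors therefore integrate over the compact set $B$ to $o\{(nh^d)^{-1}+h^2v_n\}$. This proves (4).

*Consequences.* Equation (5) follows because $f_h^2\to f^2$ in $L^1$ and $n^{-1}\log(1+nv_n)=o(v_n)+O(n^{-1})$. For the last assertion, note that $h^d\operatorname{var}\{K_h(x-Y_0)\}\to R(K)f(x)$ in $L^1$. Combine this with (5) and the bound
$$
\frac{R(K)\tau f}{nh^d}+v_nf^2\ge\Big(\frac1{nh^d}+v_n\Big)\min\{R(K)f,f^2\}. \qquad ∎
$$

### Proof of Theorem 6

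Add the integrated variance from (5) to the integrated squared bias from (2). ∎

### Proof of Theorem 9

Let $\mathcal E_t$ be the event that $Y_0,\ldots,Y_t$ are not all equal, and put $M'=M/(1-\rho)$. Decomposing by the time $i$ of the last change gives
$$
\operatorname{pr}_z(Y_t\in A,\mathcal E_t)\le M'|A|,\qquad
\operatorname{pr}_z(Y_t\in A,\mathcal E_t,T>t)\le M|A|\sum_{i=1}^t\rho^{t-i}\operatorname{pr}_z(T>i-1). \tag{A9}
$$
Taking $A=\{g(z)\}$ shows that $\mathcal E_t=\{Y_t\ne Y_0\}$ almost surely under each $\operatorname{pr}_z$. Hence $\operatorname{pr}_z(Y_t=Y_0)\le\rho^t$, which proves the claims about $\zeta$ and $\zeta^{(n)}$.

Put $\chi_t=E\{L_h(Y_t-Y_0);\mathcal E_t,T>t\}$ and $\varphi=(L_h*f)\circ g$. Then $0\le\varphi\le F$, where $F=\|f\|_\infty$. Apply Lemma 16 to $K_h(x-g)$, integrate over $x$, and use (A4):
$$
\Big|\int\operatorname{var}\hat f_h-\frac{R(K)\zeta^{(n)}}{nh^d}-w_nR(f_h)\Big|\le\frac Cn\Big\{\sum_{t<n}\chi_t+\Lambda_n(\varphi)\Big\}. \tag{A10}
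$$
By (A9), $\chi_t\le M'$ and $\sum_{t<n}\chi_t\le M'Q_n$. Moreover $\Lambda_n(\varphi)\le4mFQ_n$ and $R(f_h)\le F$. Lemma 17 now gives the first expansion.

Assume Condition 8. Fix $\epsilon>0$, and choose $l$ and $D$ as in that condition with $\rho^l\le\epsilon$. We show that the expression in braces in (A10) is at most
$$
C\epsilon Q_n+C_\epsilon Q_n^{1/2}, \tag{A11}
$$
uniformly in $h$, where $C$ does not depend on $\epsilon$.

For $t\ge l$, condition on the past at time $t-l$, and separate according to whether $Y$ changes in the last $l$ steps. This gives
$$
\chi_t\le\epsilon q_{t-l}+M'\operatorname{pr}(X_{t-l}\in D,T>t-l)+\rho^l\chi_{t-l}.
$$
Therefore
$$
\sum_{t<n}\chi_t\le lM'+\epsilon(1+M')Q_n+M'E\,S(1_D).
$$

Since $L_h*f$ integrates to one, $P^l\varphi\le\epsilon(1+F)+F1_D$. Conditioning again at time $t-l$ gives
$$
\sum_{t<n'}E\{\varphi(X_t);T>t\}\le lF+\epsilon(1+F)Q_{n'}+F\,E\,S(1_D).
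$$

For the other half of $\Lambda_n(\varphi)$, put $V=\sum_{j<l}P^j\varphi$. Then $0\le V\le lF$ and $\varphi=P^l\varphi+V-PV$, so
$$
S(\varphi)=S(P^l\varphi)+V(X_0)-V(X_T)+\sum_{t=1}^T\{V(X_t)-PV(X_{t-1})\}.
$$
Under $\operatorname{pr}_\nu$, the last sum is a stopped martingale with second moment at most $l^2F^2E_\nu T$. With Lemma 14, this gives $S(\varphi)\le\epsilon(1+F)T+Z$, where $E_\nu Z^2\le C_\epsilon$. By (A5) and the Cauchy–Schwarz inequality, $\sum_{t<n'}E\{\varphi(X_0);T>t\}$ has a bound of the form (A11).

These three estimates prove (A11). As $\epsilon$ is arbitrary, Lemma 17 shows that the right side of (A10) is $o(v_n)+O(n^{-1})$, and that $w_n$ may be replaced by $v_n$. Finally, (6) follows from (2) and $R(f_h)\to R(f)$. ∎

### Proof of Corollary 10

Monotonicity gives $v_n\ge\alpha_n$. Together with summation in (3), this shows that for $0<\gamma<1$,
$$
v_n=o(n^{-\gamma})\iff\alpha_n=o(n^{-\gamma}), \tag{A12}
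$$
and likewise with $O$ in place of $o$. In the first two settings, both claims now follow from (6).

In the third setting, sufficiency follows from the first expansion of Theorem 9. For necessity, use $\mathrm{MISE}\ge\mathrm{MISE}_{B'}$ and apply Theorem 6 to a large closed ball $B'$. This gives (ii) directly. For (i), it gives
$$
R_{B'}(f)\limsup_n n^{4/(d+4)}v_n\le c^{-d}R(K)(\zeta-\zeta_{B'})+\tfrac14c^4\mu_2^2\{R(\Delta f)-R_{B'}(\Delta f)\}.
$$
The right side tends to zero as $B'$ increases to $\mathbb R^d$. ∎

### Proof of Theorem 11

The left side of (8) is increasing wherever it is positive, so the root is unique. Since $v_n\to0$, we have $h_\circ\to0$. We also have $h_n\to0$, because $\mathrm{MISE}_B(h_*)\to0$ while the integrated squared bias is continuous and positive on $(0,\bar h]$.

By (2), $R_B(f_h)=R_B(f)-\mu_2I_Bh^2+o(h^2)$. Also $(nh^d)^{-1}+h^4\ge n^{-4/(d+4)}$, so the logarithmic term in (4) is negligible. Along every sequence $h\to0$, therefore,
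$$
\mathrm{MISE}_B(h)=w_nR_B(f)+A_n(h)+o\{(nh^d)^{-1}+v_nh^2+h^4\}, \tag{A13}
$$
where
$$
A_n(h)=\frac{R(K)\zeta_B}{nh^d}-\mu_2I_Bv_nh^2+c_0h^4,\qquad c_0=\tfrac14\mu_2^2R_B(\Delta f).
$$

Put $a_n=R(K)\zeta_B/(nh_\circ^{d+4})$ and $b_n=\mu_2I_Bv_n/h_\circ^2$. Equation (8) says that $da_n+2b_n=4c_0$, so both sequences are bounded. It also gives, for $y>0$,
$$
\frac{A_n(yh_\circ)-A_n(h_\circ)}{h_\circ^4}=a_n\Big\{y^{-d}-1+\frac d2(y^2-1)\Big\}+c_0(y^2-1)^2 .
$$
The expression in braces is non-negative by convexity, and it is at least $y^{-d}-1-d/2$. For $|y-1|\ge\eta$, the right side is therefore at least $c_\eta(a_ny^{-d}+y^4+1)$ with $c_\eta>0$.

With $y=h_n/h_\circ$, the remainders in (A13) at $h_n$ and at $h_\circ$ are $o\{h_\circ^4(a_ny^{-d}+y^4+1)\}$. Minimality of $h_n$ thus forces $y\to1$.

Finally, $(h_*/h_\circ)^{d+4}=1-b_n/(2c_0)$. Hence $h_\circ\sim h_*$ if and only if $v_n=o(h_*^2)$, and (A12) applies. If $v_n/h_*^2\to\infty$, then $b_n\le2c_0$ forces $h_\circ/h_*\to\infty$. Then $b_n\to2c_0$, which is the last assertion. ∎

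### Proof of Theorem 12

Write
$$
\hat\zeta_B=\frac1n\sum_{i=1}^n1(Y_i\in B)\Big\{1+2\sum_{t=1}^{n-i}1(Y_{i+t}=Y_i)\Big\}.
$$
For an upper bound, extend the inner sum to infinity. For a lower bound, keep only $t\le l$ and $i\le n-l$. Applying the ergodic theorem to both bounds, and then letting $l\to\infty$, gives $\hat\zeta_B\to\zeta_B$ almost surely.

Next, $\Delta\tilde f_b(x)=\bar\phi_x$ with $\phi_x=b^{-d-2}(\Delta\tilde K)\{(x-g)/b\}$. Its mean is $\tilde K_b*\Delta f$, which converges to $\Delta f$ in $L^2$.

Let $D$ be as in (A6). For $x\in B$ and small $b$, the function $\phi_x$ vanishes off $D$, and
$$
\pi(|\phi_x|)\le Cb^{-2},\qquad\int_B|\phi_x|\,dx\le Cb^{-2}1_D,\qquad\int_B|W_n(\phi_x)|\,dx\le\frac{2R(\Delta\tilde K)\,E\,S(1_D)}{nb^{d+4}} .
$$
Lemma 16 and (A6) give
$$
\int_B\operatorname{var}\{\Delta\tilde f_b(x)\}\,dx=O\Big\{\frac1{nb^{d+4}}+v_n+\frac{\log(1+n)}{nb^4}\Big\}\to0 .
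$$
Thus $R_B(\Delta\tilde f_b)\to R_B(\Delta f)$ and $\hat h/h_*\to1$ in probability.

As in the preceding proof, near-minimizers of $\mathrm{MISE}_B$ tend to zero. Since $h_*$ minimizes the leading terms of (6), every sequence $h\sim h_*$ satisfies $\mathrm{MISE}_B(h)/\inf\mathrm{MISE}_B\to1$. The final claim follows by passing to almost surely convergent subsequences. ∎

### Proof of Theorem 13

(i) The acceptance probability is continuous and positive. By dominated convergence it tends to one at infinity, so it is bounded away from zero. Condition 7 follows, with $M$ the maximum of the $N(0,\sigma^2I_d)$ density.

Let $r_l(z)$ be the probability of a rejection in the first $l$ steps from $z$. Then $r_l(z)\to0$ as $|z|\to\infty$. Until its first rejection, the chain is a Gaussian random walk. For $i\le l$, the observed coordinates of the $i$th proposal therefore have density at most $M\{i^{-d/2}+r_l(z)\}$. Decomposing by the last accepted move gives
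$$
\operatorname{pr}_z(Y_l\in A,Y_l\ne Y_0)\le M|A|\sum_{i=1}^l\rho^{l-i}\{i^{-d/2}+r_l(z)\}.
$$
Take $l$ large, and then take $D$ to be a large ball. This verifies Condition 8.

(ii) *Moments of one step.* Let $\xi$ be the proposed increment. For large $|z|$ and $|\xi|\le|z|/2$, the log acceptance ratio is
$$
\ell=-(p+\kappa)z^T\xi/|z|^2+O\{(1+|\xi|^2)/|z|^2\}.
$$
Larger increments make an exponentially small contribution. We have $\min(1,e^\ell)=1+\min(\ell,0)+O(\ell^2)$, and symmetry gives $E\{\xi\min(y^T\xi,0)\}=\sigma^2y/2$ for any vector $y$. Hence
$$
E_z(X_1-z)=-\frac{\sigma^2(p+\kappa)z}{2|z|^2}+O(|z|^{-2}),\qquad E_z\{(X_1-z)(X_1-z)^T\}=\sigma^2I+O(|z|^{-1}). \tag{A14}
$$
It follows that $E_z|X_1|^2-|z|^2\to-\kappa\sigma^2$. Thus $E_z|X_1|^2\le|z|^2-c+C1_{D_0}(z)$ for a large ball $D_0$.

Use this ball for the splitting, with $m=1$. Optional stopping and Lemma 14 give
$$
E_zT\le C(1+|z|^2). \tag{A15}
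$$
If $\kappa\ge2$ and $0<\gamma<1$, Markov's inequality gives $q_t\le Ct^{-\gamma}E(1+|X_0|^2)^\gamma=O(t^{-\gamma})$. Lemma 17 then proves the first claim.

*The limit law of $T$.* Let $\kappa<2$, and let $G$ have the gamma distribution with shape $1+\kappa/2$ and unit scale. Fix $\beta>0$ and put
$$
\Phi(u)=E\exp\{-\beta u^2/(2\sigma^2G)\},
$$
the classical Laplace transform of the time a Bessel process takes to reach zero. The function $\Phi$ decreases from $\Phi(0)=1$, and its first three derivatives are bounded away from the origin. Differentiation under the integral and one integration by parts give
$$
\tfrac12\sigma^2\{\Phi''(u)-(1+\kappa)\Phi'(u)/u\}=\beta\Phi(u).
$$

Put $\Phi_t(z)=\Phi(|z|t^{-1/2})$ and fix $\eta>0$. Taylor's theorem, (A14) and the last equation give
$$
e^{-\beta/t}P\Phi_t-\Phi_t=O(t^{-3/2})
$$
uniformly on $|z|>\eta t^{1/2}$. Let $T'$ be the hitting time of the ball of radius $\eta t^{1/2}$. Optional stopping, with the discounted errors summed, yields
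$$
E_z\{e^{-\beta T'/t}\Phi_t(X_{T'})\}=\Phi_t(z)+O(t^{-1/2}).
$$
We have $\Phi(\eta)\le\Phi_t(X_{T'})\le1$. For large $t$ we also have $T'<T$, and (A15) gives $E_z(T-T')\le C(1+\eta^2t)$.

Take $z=yt^{1/2}$ with $y\ne0$. Let $t\to\infty$ and then $\eta\to0$. We obtain $E_ze^{-\beta T/t}\to\Phi(|y|)$ for every $\beta>0$, and hence
$$
\operatorname{pr}_z(T>t)\to\operatorname{pr}(|y|^2>2\sigma^2G).
$$

*Integration.* In $q_t=\int\operatorname{pr}_z(T>t)\pi(z)\,dz$, the region $|z|<1$ contributes $O(t^{-1})$ by (A15). Elsewhere substitute $z=yt^{1/2}$. By (A15), $\operatorname{pr}_z(T>t)\le C\min(1,|y|^2)$, and this bound is integrable against $|y|^{-p-\kappa}$. Dominated convergence gives
$$
q_t\sim\operatorname{pr}\{|X_0|>\sigma(2t)^{1/2}\}\,E(G^{-\kappa/2})=\frac{\operatorname{pr}\{|X_0|>\sigma(2t)^{1/2}\}}{\Gamma(1+\kappa/2)} .
$$
By Lemma 17,
$$
v_n\sim\bar v_n\sim2q_n\int_0^1(1-u)u^{-\kappa/2}\,du=\frac{8q_n}{(2-\kappa)(4-\kappa)}. \qquad ∎
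$$
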